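\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[colorlinks,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|{#1}\|_2}
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{prop}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{remark}[definition]{Remark}

\begin{document}
\title[Failure probability of the RIP]{Sharp bounds for the failure probability of the RIP of subsampled circulant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

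\begin{abstract}
Choose $m$ random rows of an $n\times n$ circulant matrix with a Rademacher generator, where $m$ is large enough for the $s$-order RIP to hold with high probability. We study the probability $e^{-I}$ that the RIP constant nevertheless exceeds $\delta$. If the rows are distinct, then as $s$ grows, $I$ is first asymptotic to $\frac{\delta m}{s}\log\frac nm$, then asymptotic to $\sqrt{2\delta m\log(n/(s\sqrt m))}$, and finally of order $n/s$. The previously known bound was $I\gtrsim m/s$. If the rows are drawn with replacement, then $I$ is at most $(1+o(1))\frac{\delta m}{s}\log\frac ns$, and this is sharp. Forbidding repeated rows can thus turn a quasi-polynomial failure probability into a stretched exponential one.
\end{abstract}
\maketitle

\section{Introduction}
\subsection{Compressed sensing}
Let $\Sigma_s$ be the set of unit vectors in $\R^n$ with at most $s$ nonzero entries. The $s$-order restricted isometry constant of $\Phi\in\R^{m\times n}$ is
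\[
\delta_s=\sup_{x\in\Sigma_s}\big|\norm{\Phi x}^2-1\big|.
\]
Allowing complex $x$ gives the same number. When $\delta_s$ is small, $\Phi$ is said to have the restricted isometry property (RIP). Sparse vectors can then be recovered from their images under $\Phi$ by $\ell_1$-minimization or by greedy methods \cite{FR}.

Checking the RIP of a given matrix is NP-hard \cite{BDMS}. One therefore draws $\Phi$ at random and relies on a bound for $\PP(\delta_s>\delta)$. For a matrix with independent subgaussian entries and enough rows, this probability is at most $e^{-c\delta^2m}$ \cite{FR}. We ask what it is for a subsampled random convolution.

\subsection{Related work}
We index vectors by $\Z_n$. The circulant matrix generated by $\xi\in\R^n$ acts by cyclic convolution, $A_\xi x=x*\xi$. For a set or multiset $\Omega$ of $m$ indices, let $P_\Omega$ be the restriction to $\Omega$ and put
\[
\Phi_\xi=\frac1{\sqrt m}P_\Omega A_\xi .
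\]

Earlier work concentrates on the number of rows. Following Romberg \cite{Rom} and Rauhut, Romberg and Tropp \cite{RRT}, Krahmer, Mendelson and Rauhut \cite{KMR} proved that $m\gtrsim\delta^{-2}s\log^2s\log^2n$ rows suffice for any fixed set $\Omega$ and a subgaussian $\xi$. Their estimate
\begin{equation}\label{eq:old}
\PP(\delta_s>\delta)\le \exp(-c\delta^2m/s)
\end{equation}
is the best bound on the failure probability that we know of, for fixed or for random $\Omega$. A bound of the same form holds for partial Fourier matrices \cite[Chapter 12]{FR}, whose number of rows is studied in \cite{RV,HR,BIK}. For random $\Omega$, Mendelson, Rauhut and Ward \cite{MRW} obtained recovery from fewer rows without using the RIP.

Our starting point is the paper of Huang, Pang and Xu \cite{HPX}. They take a bounded generator, draw $\Omega$ with replacement, and prove the RIP for $m\gtrsim s\log^2s\log n$ and $s\lesssim n/\log^4n$. Their bound on the failure probability is
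\[
2^{-C\log n\log(s/\delta)}+n^{-\log n\log^2s}.
\]
The first term accounts for a bad sample and the second for a bad generator. This raises the question of the true failure probability, and of which source of randomness is responsible for it. We find that in a wide range the cheapest failure needs both to be atypical at once. We also find that the answer depends strongly on whether rows may repeat.

\subsection{Main results}
Throughout, $\delta\in(0,1)$ is fixed and $\Omega$ is independent of $\xi$. The entries of $\xi$ are i.i.d.\ with a fixed real distribution such that
\begin{equation}\label{eq:law}
\E\xi_1=0,\quad \E\xi_1^2=1,\quad b:=\|\xi_1\|_{L^\infty}<\infty,\quad \E e^{t\xi_1}\le e^{t^2/2}\ \ (t\in\R).
\end{equation}
This covers both examples in \cite{HPX}: Rademacher entries ($b=1$) and uniform entries ($b=\sqrt3$). We let $n\to\infty$, with $s$ and $m$ depending on $n$. We write $u\ll v$ if $u/v\to0$ and $u\sim v$ if $u/v\to1$, and we assume
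\begin{equation}\label{eq:range}
\log^{20}n\ll s\ll n/\log^4n,\qquad s\log^3n\ll m\ll n.
\end{equation}
For $s$ at least a power of $n$ and $m\ll n$, these are the conditions of \cite{HPX} with $\ll$ in place of $\lesssim$. The quantity to be determined is
\[
I=-\log\PP\big(\delta_s(\Phi_\xi)>\delta\big).
\]

\begin{theorem}\label{th:set}
Assume \eqref{eq:law} and \eqref{eq:range}, and let $\Omega$ be a uniformly random $m$-element subset of $\Z_n$.
\begin{enumerate}[(i)]
\item If $s\ll\sqrt{m\log(n/m)}$, then
\[
I\sim\frac{\delta m}{b^2s}\log\frac nm .
\]
\item If $\sqrt{m\log(n/m)}\ll s\ll n/\sqrt m$, then
\[
I\sim\sqrt{2\delta m\log\frac n{s\sqrt m}} .
\]
\item If $s\gg n/\sqrt m$, then
\[
\big(\delta-\log(1+\delta)-o(1)\big)\frac n{2s}\le I\le(\delta+o(1))\frac n{2s}.
\]
If moreover $s$ divides $n$, then $I\sim\big(\delta-\log(1+\delta)\big)\frac n{2s}$.
\end{enumerate}
\end{theorem}

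\begin{theorem}\label{th:multi}
Assume \eqref{eq:law} and \eqref{eq:range}, and let $\Omega$ consist of $m$ independent uniform elements of $\Z_n$. Then
\[
(1-o(1))\frac{\delta m}{b^2s}\log\frac nm\le I\le(1+o(1))\frac{\delta m}{b^2s}\log\frac ns .
\]
If $s^2\gg m\log^3n$ and $m\le n^{1-\kappa}$ for a fixed $\kappa>0$, then $I\sim\frac{\delta m}{b^2s}\log\frac ns$.
\end{theorem}

In every case $I\gg m/s$, so the exponent in \eqref{eq:old} is improved by an unbounded factor. For example, take a Rademacher generator, $s\sim\sqrt n$ and $m\sim s\log^5n$. The exponents given by \cite{HPX} and by \eqref{eq:old} have order $\log^2n$ and $\log^5n$. The true values are
\[
I\sim\tfrac\delta2\log^6n\ \text{ with replacement},\qquad
I\sim\sqrt{\delta/2}\;n^{1/4}\log^3n\ \text{ without}.
\]

The formula in (ii) comes from the following event. Suppose that $q$ sampled positions fall in an interval somewhat shorter than $s$. For $q$ near $\sqrt m$, this costs about $q\log(n/(s\sqrt m))$ in the exponent. Suppose also that the roughly $s$ entries of $\xi$ which these rows place on the first $s$ columns have average $\sqrt{\delta m/(qs)}$. This costs $\delta m/(2q)$. The RIP then fails at the indicator of these columns, and optimizing over $q$ gives (ii). A similar clustering governs the upper tail for arithmetic progressions in random sets \cite{War,HMS}.

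The main work is to show that no cheaper event exists. We prove a Poisson-type tail bound for an operator norm that measures clustering, and we confine the atypical part of $\Omega$ to $m^{4/5}$ rows. In (i) the sample bears almost all of the cost. In (iii) the generator bears all of it, through a large deviation version of the obstruction in \cite[Proposition 3.1]{HPX}. In Theorem \ref{th:multi} a single row, repeated about $\delta m/(b^2s)$ times, is enough.

\begin{remark}
Theorem \ref{th:set} gives the order of $I$ in the whole range \eqref{eq:range}. Indeed, $I$ is nonincreasing in $s$. At the two boundaries we may compare $s$ with $s/K$ and $sK$, where $K\to\infty$ arbitrarily slowly. This yields $I\asymp\sqrt{m\log(n/m)}$ for $s\asymp\sqrt{m\log(n/m)}$, and $I\asymp\sqrt m$ for $s\asymp n/\sqrt m$. We do not determine the leading constant at these boundaries, or in (iii) for general $s$.
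\end{remark}

\begin{remark}
The gain over \eqref{eq:old} uses both sources of randomness. For $\Omega=\{1,\dots,m\}$, Proposition \ref{pr:tilt} with $q=\ell=m$ gives $I\le(1+o(1))\delta m/(2s)$. For a partial Fourier matrix with $s\mid n$, the indicator of the subgroup of order $s$ has only $n/s$ nonzero Fourier coefficients. A random $\Omega$ misses all of them with probability $e^{-(1+o(1))m/s}$.
\end{remark}

\section{Preliminaries}
Conditions \eqref{eq:law} and \eqref{eq:range} are in force from now on, and $n$ is large. The constants $C,c>0$ depend only on the law of $\xi_1$. Parameters such as $\eps$ and $\eta$ stay fixed as $n\to\infty$ unless stated otherwise. Replacing $\xi$ by $-\xi$ if necessary, we assume that $b$ is the right endpoint of the support of $\xi_1$. Put
\[
N=\frac ns,\qquad \mu=\frac{ms}n,\qquad L=\log\frac nm,\qquad \Lambda=\log\frac n{s\sqrt m}.
\]
We write $\delta_s=\delta_s(\Omega)$ for the RIP constant of $\Phi_\xi$, and $\bar\delta_s$ for that of $A_\xi/\sqrt n$. For a function $f$ on $\Z_n$, let $\hat f$ be its unnormalized Fourier transform, and let
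\[
\sigma(f)=\frac1n\sum_{j\in\Z_n}f(j),\qquad \nu(f)=\frac1m\sum_{j\in\Omega}f(j)-\sigma(f).
\]
Then
\begin{equation}\label{eq:W}
|\delta_s-\bar\delta_s|\le W:=\sup_{x\in\Sigma_s}\big|\nu((x*\xi)^2)\big|.
\end{equation}
For a set $B\subset\Z_n$ and $1\le r\le n$, define
\[
Z(B)=\sup_{x\in\Sigma_s,\ \norm u\le1}\norm{P_B(x*u)}^2,\quad
R_B=\sup_{x\in\Sigma_s}\norm{P_B(x*\xi)},\quad \rho_r=\max_{|B|\le r}R_B .
\]
The set function $Z$ is monotone and subadditive, and $Z(B)\le\min(s,|B|)$. As a function of $\xi$, $R_B$ is convex and $\sqrt{Z(B)}$-Lipschitz.

\begin{definition}
A class of functions on $\Z_n$ is admissible if it lies in the complex absolutely convex hull of at most $2n$ functions of modulus at most $1$.
\end{definition}

The following classes are admissible:
\[
\F_\xi=\Big\{\frac{x*\xi}{b\sqrt s}:x\in\Sigma_s\Big\},\quad
\F_0=\{x*u:x\in\Sigma_s,\ \norm u\le1\},\quad
\Big\{\frac{\hat y}{\sqrt r}:y\in\Sigma_r\Big\}.
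\]
For the first, use the shifts of $\xi/b$. For the other two, use the characters, together with $\frac1n\sum|\hat x||\hat u|\le\norm x\norm u$ and $\|y\|_1\le\sqrt r$. Every $f\in\F_0$ has $m\sigma(f^2)\le\mu$, so
\begin{equation}\label{eq:Z}
Z(\Omega)\le\mu+\sup_{f\in\F_0}|m\nu(f^2)|.
\end{equation}

We use the same two theorems as \cite{HPX}.

\begin{theorem}[{\cite[Theorem 4.1]{KMR}}]\label{th:KMR}
Let $\Omega$ be a fixed set of any size $m\le n$, and let $\eta,p\in(0,1)$. If $m\ge C\eta^{-2}s\max\{\log^2s\log^2n,\log(1/p)\}$, then $\PP(\delta_s>\eta)\le p$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 4.1]{HR}}]\label{th:HR}
Let $n$ be large, let $\eps,\eta>0$ be small, and let $M\in\C^{n\times n}$ have entries of modulus at most $1$. There is
$m_0=O(\eps^{-1}\log^2(1/\eps)\,\eta^{-1}\log^2(1/\eta)\log n)$
such that, for $m_0$ independent uniform samples, with probability at least $1-2^{-c\log n\log(1/\eta)}$,
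\[
\big|\nu(|Mv|^2)\big|\le\eps\,\sigma(|Mv|^2)+\eta\|v\|_1^2\quad\text{for all }v\in\C^n.
\]
\end{theorem}

We also need four standard facts. ``Both models'' means sampling with and without replacement.

\begin{theorem}\label{th:conc}
\begin{enumerate}[(a)]
\item \textup{(\cite{Hoe,GN})} The mean of a convex function of $\sum_{j\in\Omega}e_j$ is no larger without replacement than with replacement.
\item \textup{(\cite{Bou}, \cite[Theorem 2]{TBK})} Let $Y=\sup_h|m\nu(h)|$, over a class of functions with $0\le h\le K$ and $m\sigma(h)\le v$. Let $\bar Y$ be the mean of $Y$ with replacement. In both models,
\[
\PP(Y\ge\bar Y+t)\le\exp\Big(-\frac{ct^2}{K(v+\bar Y+t)}\Big).
\]
\item \textup{(Azuma's inequality for the distance to $\G$; see \cite{Led})} Let $\G$ contain at least half of the $m$-subsets of $\Z_n$. Call $\Omega$ close to $\G$ if $|\Omega\triangle\Omega'|\le m^{4/5}$ for some $\Omega'\in\G$. A uniform $m$-subset is close to $\G$ with probability at least $1-\exp(-cm^{3/5})$.
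\item \textup{(See \cite{Led})} Let $X$ have independent entries in $[-b,b]$, or be standard Gaussian. If $F$ is convex and $1$-Lipschitz, then $\PP(|F(X)-\E F(X)|>t)\le2e^{-ct^2}$.
\end{enumerate}
\end{theorem}

The next corollary is the argument of \cite{HPX}, written for expectations.

\begin{corollary}
In both models, every admissible class $\F$ of real functions satisfies
\begin{equation}\label{eq:HR}
\E\sup_{f\in\F}|m\nu(f^2)|\le\eps\sup_{f\in\F}m\sigma(f^2)+C_\eps\log^3n
\end{equation}
for each $\eps>0$. Moreover, for each $\eta\in(0,1)$,
\begin{equation}\label{eq:typ}
\PP(\bar\delta_s>\eta)\le e^{-c\eta^2N},\qquad \E\bar\delta_s\to0,\qquad \E\delta_s\to0 .
\end{equation}
\end{corollary}
\begin{proof}
Take the $2n$ functions in the definition as columns, and write each row twice to obtain a square matrix. Apply Theorem \ref{th:HR} with $\eta=C'_\eps\log^3n/m$, where $C'_\eps$ is so large that $m_0\le m$. The exceptional probability is at most $\eta$, and $|\nu(f^2)|\le1$ always. Hence $\E\sup|\nu(f^2)|\le\eps\sup\sigma(f^2)+2\eta$ for $m_0$ samples. The bound passes to $m$ samples by averaging over subsamples of size $m_0$, and to the other model by Theorem \ref{th:conc}(a).

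The first claim in \eqref{eq:typ} is Theorem \ref{th:KMR} for $\Omega=\Z_n$. The second follows because $\bar\delta_s\le b^2s$ and $N\gg\log^4n$. Finally, \eqref{eq:HR} for $\F_\xi$ gives $\E W\le\eps(1+\E\bar\delta_s)+C_\eps b^2s\log^3n/m$, so $\E W\to0$.
\end{proof}

The following is Maurey's empirical method, as used in \cite{RV}.

\begin{lemma}\label{le:net}
For $0<\tau\le1$, an admissible class contains a $\tau$-net for the supremum norm of cardinality at most $\exp(C\tau^{-2}\log^2n)$.
\end{lemma}
\begin{proof}
Each $f$ in the class is a convex combination of the at most $8n$ functions $\pm2\phi,\pm2i\phi$, where $\phi$ runs over the functions in the definition. Average $q=\lceil C\tau^{-2}\log n\rceil$ independent draws from this combination. By Hoeffding's inequality and a union bound over $\Z_n$, the average is uniformly within $\tau/2$ of $f$ with positive probability. There are at most $(8n)^q$ averages. For each one, keep an element of the class within $\tau/2$ of it, if there is any.
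\end{proof}

Next we show that a few distinct rows typically carry little energy. Estimates of this kind appear in \cite{MRW}.

\begin{lemma}\label{le:width}
We have $\E\rho_r\le C(\sqrt s\log^{3/2}n+\sqrt r\log^2n)$. The same holds for a standard Gaussian generator. In both cases
\begin{equation}\label{eq:few}
\E R_B^2=o(m)\quad\text{uniformly over sets with }|B|\le m^{4/5}.
\end{equation}
\end{lemma}
\begin{proof}
Put $F_y(\xi)=\sup_{x\in\Sigma_s}\langle x*\xi,y\rangle$, so that $\rho_r=\sup_{y\in\Sigma_r}F_y$. The function $F_y$ is subadditive in $y$. In $\xi$ it is convex and $\|\hat y\|_\infty$-Lipschitz. Also
\[
\E F_y\le\sqrt s\,\E\max_j\Big|\sum_ty_t\xi_{t-j}\Big|\le\sqrt{2s\log(2n)}\,\norm y .
\]
For $1\le i\le J=\lceil\log_2n\rceil$, Lemma \ref{le:net} assigns to each $y\in\Sigma_r$ some $y^i\in\Sigma_r$ with $\|\hat y-\hat y^i\|_\infty\le2^{-i}\sqrt r$, where $y^i$ takes at most $\exp(C4^i\log^2n)$ values. Set $y^0=0$. By Theorem \ref{th:conc}(d) and a union bound,
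\[
\E\sup_yF_{y^i-y^{i-1}}\le C\sqrt{s\log n}+C2^{-i}\sqrt r\cdot2^i\log n .
\]
Sum over $i$ and use $F_{y-y^J}\le\norm\xi/\sqrt n$. This proves the first claim. Then \eqref{eq:few} follows from \eqref{eq:range} and $\operatorname{Var}R_B\le Cs$.
\end{proof}

The last lemma is a known type of bound for quadratic forms; compare \cite{Tal,BBLM,Ada}.

\begin{lemma}\label{le:quad}
For a bounded set of symmetric matrices $D$, let
\[
X=\sup_D|\xi^\top D\xi-\operatorname{tr}D|,\qquad U=\sup_D\norm{D\xi},\qquad K=\sup_D\|D\|.
\]
Then $\PP\big(X>\E X+C(\sqrt u\,\E U+uK)\big)\le8e^{-u}$ for all $u>0$.
\end{lemma}
\begin{proof}
We may assume that the set is compact and that $u\ge2$. Let $D$ attain the supremum at $\xi$. Resampling $\xi_j$ decreases $X$ by at most $4b|(D\xi)_j|+4b^2|D_{jj}|$. Every matrix in the set has squared Frobenius norm at most $\E U^2$. Thus the squares of these decrements sum to at most $C(U^2+\E U^2)$. The moment form of the Efron--Stein inequality \cite[Theorem 2]{BBLM} bounds $\|(X-\E X)_+\|_{L^u}$ by $C\sqrt u$ times the $L^u$ norm of the square root of such a bound. Hence
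\[
\|(X-\E X)_+\|_{L^u}\le C\sqrt u\,\|U\|_{L^u}\le C\sqrt u\,(\E U+\sqrt uK),
\]
where the last step is Theorem \ref{th:conc}(d). Apply Markov's inequality.
\end{proof}

Fix a set $\Omega$ and consider the forms $\xi\mapsto\norm{\Phi_\xi x}^2$, $x\in\Sigma_s$. They have $X=\delta_s$, $K=Z(\Omega)/m$ and $U^2\le K(1+\delta_s)$. Therefore, for $\eta\in(0,1)$,
\begin{equation}\label{eq:fixed}
\E_\xi\delta_s(\Omega)\le\eta/2\quad\Longrightarrow\quad\PP_\xi(\delta_s(\Omega)>\eta)\le8\exp\big(-c\eta^2m/Z(\Omega)\big).
\end{equation}

\section{Proofs of Theorems \ref{th:set} and \ref{th:multi}}
We begin with three propositions. The first produces failures of the RIP. It uses the standard inequality
\begin{equation}\label{eq:KL}
Q(\mathcal E)\log\frac1{\PP(\mathcal E)}\le \mathrm{KL}(Q\|\PP)+\log2,
\end{equation}
valid for any event $\mathcal E$ and any probability measure $Q$. Let $\psi(t)=\log\E e^{t\xi_1}$, and let $\psi^*$ be its Legendre transform. Then $\psi^*$ is finite on $[0,b)$, and $\psi^*(a)\sim a^2/2$ as $a\to0$.

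\begin{prop}\label{pr:tilt}
Fix $\delta'>\delta$. Let $T\subset\Z_n$ be an interval with $\ell$ elements. Let $q\le m$ and $0<a<b$, which may depend on $n$, satisfy $qsa^2\ge\delta'm$. Uniformly over $m$-sets with $|\Omega\cap T|\ge q$,
\begin{equation}\label{eq:tilt}
-\log\PP_\xi(\delta_s>\delta)\le(1+o(1))(\ell+s)\psi^*(a)+1 .
\end{equation}
If $m\ell/n\le q\le\ell/2$, then for sampling without replacement
\begin{equation}\label{eq:plant}
I\le q\log\frac{8qn}{m\ell}+(1+o(1))(\ell+s)\psi^*(a)+1 .
\end{equation}
\end{prop}
\begin{proof}
Let $x=s^{-1/2}\one_{\{0,\dots,s-1\}}$. Define a product measure $Q$ by exponentially tilting each $\xi_j$ with $j\in T-\{0,\dots,s-1\}$ to have mean $a$. Then $\mathrm{KL}(Q\|\PP)\le(\ell+s)\psi^*(a)$. The tilted variance is at least $1-Ca$, since it is nonnegative, is smooth in $a$ near $0$, and equals $1$ at $a=0$.

If $i$ of the $s$ entries occurring in $(x*\xi)(t)$ are tilted, then
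\[
\E_Q(x*\xi)(t)^2\ge1+\frac{i^2a^2-Cia}s .
\]
This is always at least $1-C^2/s$. For $t\in T$ we have $i=s$, and the right side is $1+(1-o(1))sa^2$, because $sa\ge\sqrt{\delta s}\to\infty$. Hence $\E_Q\norm{\Phi_\xi x}^2\ge1+\delta'-o(1)$. The function $\xi\mapsto\norm{\Phi_\xi x}$ is convex with Lipschitz constant at most $\sqrt{s/m}\to0$. So $Q(\delta_s>\delta)\to1$ by Theorem \ref{th:conc}(d), and \eqref{eq:KL} gives \eqref{eq:tilt}.

Now draw $\Omega$ one element at a time. Until $q$ elements of $T$ have appeared, each draw lies in $T$ with conditional probability at least $\ell/(2n)$. Split the draws into $q$ blocks of length $\lfloor m/q\rfloor$. We get
\[
\PP(|\Omega\cap T|\ge q)\ge\Big(1-\big(1-\tfrac\ell{2n}\big)^{\lfloor m/q\rfloor}\Big)^q\ge\Big(\frac{m\ell}{8qn}\Big)^q,
\]
which proves \eqref{eq:plant}.
\end{proof}

The second proposition is a Poisson-type tail bound for the process in Theorem \ref{th:HR}.

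\begin{prop}\label{pr:poisson}
Let $k\gg\log^3n$ and $1\ll\Gamma\le\log n$. Let $\F$ be an admissible class of real functions such that
\begin{equation}\label{eq:hyp}
m\sigma(f^2)\le2k,\qquad m\sigma\big(f^2\one_{\{|f|>1/(2\Gamma)\}}\big)\le ke^{-\Gamma}\qquad(f\in\F).
\end{equation}
Then for fixed $t>0$, in both models and uniformly in $\F$,
\[
\PP\Big(\sup_{f\in\F}|m\nu(f^2)|\ge tk\Big)\le\exp\big(-(t-o(1))k\Gamma\big).
\]
\end{prop}
\begin{proof}
Call the supremum $S$, and put
\[
H=\sup_{f\in\F}\sum_{j\in\Omega}f(j)^2\one_{\{|f(j)|>1/\Gamma\}},\qquad
Y=\sup_{f\in\F}\big|m\nu\big(f^2\one_{\{|f|\le1/\Gamma\}}\big)\big|.
\]
By \eqref{eq:hyp}, $|S-Y|\le H+ke^{-\Gamma}$.

Fix $\eps\in(0,1/2)$ and take an $(\eps/\Gamma)$-net $\mathcal N\subset\F$ from Lemma \ref{le:net}. It has $\log|\mathcal N|\le C\eps^{-2}\Gamma^2\log^2n=o(k\Gamma)$. For $g\in\mathcal N$ let $h_g=g^2\one_{\{|g|>1/(2\Gamma)\}}$, which takes values in $[0,1]$. If $g$ approximates $f$, then $|g|\ge(1-\eps)|f|$ wherever $|f|>1/\Gamma$. Hence $(1-\eps)^2H\le\max_g\sum_{j\in\Omega}h_g(j)$. In both models,
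\[
\log\E\exp\Big(\Gamma\sum_{j\in\Omega}h_g(j)\Big)\le m\sigma(e^{\Gamma h_g}-1)\le e^\Gamma m\sigma(h_g)\le k .
\]
Summing over the net gives
\begin{equation}\label{eq:H}
\log\E\exp\big((1-\eps)^2\Gamma H\big)=o(k\Gamma).
\end{equation}

In particular $\E H=o(k)$. Also $\E S=o(k)$ by \eqref{eq:HR}, so $\E Y=o(k)$ in both models. Theorem \ref{th:conc}(b) with $K=\Gamma^{-2}$ now gives $\PP(Y\ge\eps k)\le\exp(-c\eps^2k\Gamma^2)$, which is negligible. If $S\ge tk$ and $Y<\eps k$, then $H\ge(t-2\eps)k$. By \eqref{eq:H}, this has probability at most $\exp(-((1-\eps)^2(t-2\eps)-o(1))k\Gamma)$. Let $\eps\to0$.
\end{proof}

\begin{prop}\label{pr:both}
Let $k=m/(b^2s)$. In both models $I\ge(\delta-o(1))kL$. If $s^2\gg m\log^3n$ and $m\le n^{1-\kappa}$, then $I\ge(\delta-o(1))k\log N$.
\end{prop}
\begin{proof}
Note that $kW=\sup_{f\in\F_\xi}|m\nu(f^2)|$. Fix $\eta\in(0,\delta)$. Suppose that $\xi$ satisfies, for some $r$ and $1\ll\Gamma\le\log n$,
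\begin{equation}\label{eq:good}
\bar\delta_s\le\eta,\qquad \rho_r^2\le\min\Big\{\frac{rb^2s}{4\Gamma^2},\ ne^{-\Gamma}\Big\}.
\end{equation}
Then each $f\in\F_\xi$ has $|f|>1/(2\Gamma)$ at fewer than $r$ points. These points contribute at most $k\rho_r^2/n\le ke^{-\Gamma}$ to $m\sigma(f^2)$, and $m\sigma(f^2)\le(1+\eta)k$. So \eqref{eq:hyp} holds. By \eqref{eq:W} and Proposition \ref{pr:poisson},
\[
\PP_\Omega(\delta_s>\delta)\le\exp\big(-(\delta-\eta-o(1))k\Gamma\big).
\]

It remains to check \eqref{eq:good}. By Lemma \ref{le:width} and Theorem \ref{th:conc}(d), with probability at least $1-2e^{-u}$,
\[
\rho_r^2\le C\big(s\log^3n+r\log^4n+u\min(r,s)\big).
\]
For the first claim take $u=kL$, $r=\lceil kL^4\rceil$ and $\Gamma=L-2\log L$. Then $\rho_r^2\le CmL$, while the minimum in \eqref{eq:good} is at least $mL^2/4$. For the second take $u=k\log n$, $r=\lceil\log^6n\rceil$ and $\Gamma=\log N-4\log\log n\sim\log N$. Then $\rho_r^2=o(s\log^4n)$, while the minimum is at least $\frac14s\log^4n$.

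In both cases $N\gg u\ge k\Gamma$. Hence, by \eqref{eq:typ}, condition \eqref{eq:good} fails with probability at most $3e^{-k\Gamma}$. Let $\eta\to0$.
\end{proof}

We now prove the two theorems.

\begin{proof}[Proof of Theorem \ref{th:set}(i)]
The lower bound on $I$ is Proposition \ref{pr:both}. For the upper bound, fix $a\in(0,b)$ and $\delta'>\delta$. Use \eqref{eq:plant} with $q=\lceil\delta'm/(a^2s)\rceil$ and $\ell=2q$. This gives $I\le qL+O(q+s)$, and $s\ll qL$ by assumption. Let $a\to b$ and $\delta'\to\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:set}(ii)]
Here $1\ll\Lambda\le L$. Put $k=\sqrt{m/\Lambda}$ and $\Gamma=\Lambda-\frac12\log\Lambda$, so that
\[
k\Lambda=m/k=\sqrt{m\Lambda},\qquad \mu=ke^{-\Gamma},\qquad k\gg\log^3n .
\]

\emph{Step 1: the upper bound on $I$.} Fix $\eps\in(0,1)$ and $\delta'>\delta$. Take $q=\lceil k\sqrt{\delta/2}\rceil$, $\ell=\lceil\eps s\rceil$ and $a^2=\delta'm/(qs)$. Since $s\gg\sqrt{m\Lambda}$, we have $a\to0$ and $q\le\ell/2$. Also $m\ell/n\le\mu\le q$. By \eqref{eq:plant},
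\[
I\le(1+o(1))\Big(q\Lambda+(1+\eps)\frac{\delta'm}{2q}\Big).
\]
Letting $\eps\to0$ and $\delta'\to\delta$ gives $I\le(\sqrt{2\delta}+o(1))k\Lambda$.

\emph{Step 2: the cost of the sample.} Apply Proposition \ref{pr:poisson} to $\F_0$ and use \eqref{eq:Z}. For each fixed $z\ge0$,
\begin{equation}\label{eq:cost1}
\PP(Z(\Omega)\ge zk)\le\exp\big(-(z-o(1))k\Lambda\big).
\end{equation}
By \eqref{eq:HR} we also have $\E Z(\Omega)=o(k)$. Let $\G$ be the family of $m$-sets $\Omega'$ with
\[
\E_\xi\delta_s(\Omega')\le4\E\delta_s=o(1),\qquad Z(\Omega')\le4\E Z(\Omega)=o(k).
\]
By Markov's inequality, $\G$ contains at least half of all $m$-sets. Since $m^{3/5}\gg k\Lambda$, Theorem \ref{th:conc}(c) allows us to discard all $\Omega$ that are not close to $\G$.

\emph{Step 3: the cost of the generator.} Fix $z>0$. We claim that, uniformly over $\Omega$ close to $\G$ with $Z(\Omega)\le zk$,
\begin{equation}\label{eq:cost2}
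\PP_\xi(\delta_s(\Omega)>\delta)\le\exp\Big(-\Big(\frac\delta{2z}-o(1)\Big)k\Lambda\Big).
\end{equation}
Choose $\Omega'\in\G$ such that $B=\Omega\triangle\Omega'$ has at most $m^{4/5}$ elements. Then
\[
\delta_s(\Omega)\le\delta_s(\Omega')+R_B^2/m,\qquad Z(B)\le Z(\Omega)+Z(\Omega')\le(z+o(1))k .
\]
Fix a small $\eta>0$. By \eqref{eq:fixed}, the event $\delta_s(\Omega')>\eta$ is negligible, because $m/Z(\Omega')\gg k\Lambda$. So it suffices to estimate the probability that $R_B>\sqrt{(\delta-\eta)m}$.

Write $R_B=\sup_{v\in V}\langle v,\xi\rangle$, where
\[
V=\{A_x^\top y:\ x\in\Sigma_s,\ \norm y\le1,\ \operatorname{supp}y\subset B\}.
\]
The set $V$ is symmetric, and $\norm v^2\le Z(B)$ on $V$. Its Gaussian width $w$ is $o(\sqrt m)$ by \eqref{eq:few}. By Sudakov's inequality \cite{LT}, $V$ contains a Euclidean $\eps\sqrt k$-net whose cardinality has logarithm at most $Cw^2/(\eps^2k)=o(k\Lambda)$. Let $v'$ be the net point assigned to $v$, and put $t=\sqrt{\delta-\eta}-\eta$. The last condition in \eqref{eq:law} and a union bound give
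\[
\PP\Big(\max_{v}\langle v',\xi\rangle>t\sqrt m\Big)\le\exp\Big(-\Big(\frac{t^2}{2z}-o(1)\Big)k\Lambda\Big).
\]
The remainder $\sup_v\langle v-v',\xi\rangle$ is convex and $\eps\sqrt k$-Lipschitz, and its mean is at most $2\E R_B=o(\sqrt m)$. It therefore exceeds $\eta\sqrt m$ with probability at most $2\exp(-c\eta^2\eps^{-2}k\Lambda)$. Letting $\eps\to0$ and then $\eta\to0$ proves \eqref{eq:cost2}.

\emph{Step 4: adding the costs.} Fix an integer $J$. For $z=1/J,2/J,\dots,2$, consider the event that $\Omega$ is close to $\G$, that $z-1/J\le Z(\Omega)/k<z$, and that $\delta_s>\delta$. By \eqref{eq:cost1} and \eqref{eq:cost2}, its probability is at most
\[
\exp\Big(-\Big(z-\frac1J+\frac\delta{2z}-o(1)\Big)k\Lambda\Big)\le\exp\Big(-\Big(\sqrt{2\delta}-\frac1J-o(1)\Big)k\Lambda\Big).
\]
The event $Z(\Omega)\ge2k$ obeys the same bound by \eqref{eq:cost1}. Sum these probabilities and let $J\to\infty$.
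\end{proof}

\begin{proof}[Proof of Theorem \ref{th:set}(iii)]
Here $\log^4n\ll N\ll\sqrt m$. In particular $\mu=m/N\gg N$ and $s\gg N$. The upper bound $I\le(\delta+o(1))N/2$ follows from \eqref{eq:tilt} with $T=\Z_n$, $q=m$ and $a^2=\delta'/s$. For the other claims put $\varphi(t)=\frac12(t-\log(1+t))$.

\emph{Step 1: subsampling is negligible.} We show that for every $\eta>0$,
\begin{equation}\label{eq:equiv}
N^{-1}\log\PP(W>\eta)\to-\infty .
\end{equation}
Define symmetric matrices $D_x$ by $u^\top D_xv=\nu((x*u)(x*v))$. They have trace $\nu(1)=0$, and $W=\sup_{x\in\Sigma_s}|\xi^\top D_x\xi|$. Put $U=\sup_x\norm{D_x\xi}$ and
\[
\alpha(\Omega)=\E_\xi\big(W+\sqrt N\,U\big),\qquad
\gamma(\Omega)=N\sup_x\|D_x\|=\frac1\mu\sup_{f\in\F_0}|m\nu(f^2)| .
\]
By \eqref{eq:HR}, $\E\gamma\to0$ in both models. For $\eps\in(0,1)$, Theorem \ref{th:conc}(b) then gives $\PP(\gamma>\eps)\le e^{-c\eps^2\mu}$.

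Next let $\Delta$ be the supremum of $|(\xi+h)^\top D_x(\xi+h)|$ over $x\in\Sigma_s$ and $\norm h\le\sqrt N$. Clearly $W\le\Delta$, and comparing $h$ with $-h$ gives $\sqrt NU\le\Delta/2$. Since $N\le s$, the functions $x*(\xi+h)/(2b\sqrt s)$ form an admissible class, spanned by the shifts of $\xi/b$ and the characters. Also $\sigma((x*(\xi+h))^2)\le4+2\bar\delta_s$. Hence $\E\Delta\to0$ by \eqref{eq:HR}, and so $\E\alpha\to0$.

Let $\G$ be the family of $m$-sets with $\alpha\le4\E\alpha$ and $\gamma\le1$. It contains at least half of all $m$-sets. Suppose that $\gamma(\Omega)\le\eps$, and that $B=\Omega\triangle\Omega'$ has at most $m^{4/5}$ elements for some $\Omega'\in\G$. By \eqref{eq:Z}, $Z(B)\le4\mu$. The Cauchy--Schwarz inequality and \eqref{eq:few} give
\[
\alpha(\Omega)\le\alpha(\Omega')+\frac1m\Big(\E R_B^2+\sqrt{NZ(B)}\,\E R_B\Big)=o(1).
\]
For such $\Omega$, Lemma \ref{le:quad} with $u=c\eta N/\eps$ yields $\PP_\xi(W>\eta)\le8e^{-c\eta N/\eps}$. Therefore
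\[
\PP(W>\eta)\le e^{-c\eps^2\mu}+e^{-cm^{3/5}}+8e^{-c\eta N/\eps}.
\]
As $\eps$ is arbitrary, \eqref{eq:equiv} follows.

\emph{Step 2: the full matrix and one vector.} For $x\in\Sigma_s$, write $\frac1n\norm{A_\xi x}^2=\xi^\top M_x\xi$. The matrix $M_x$ is circulant, has trace $1$, and has eigenvalues $|\hat x|^2/n\in[0,1/N]$. We claim that for fixed $t\in(0,1)$, uniformly in $x$,
\begin{equation}\label{eq:one}
\PP(|\xi^\top M_x\xi-1|>t)\le\exp\big(-(\varphi(t)-o(1))N\big).
\end{equation}
Let $g$ be an independent centered Gaussian vector with covariance $\theta NM_x$. For $0<\theta<1$, condition \eqref{eq:law} and concavity of the logarithm give
\[
\E e^{\theta N\xi^\top M_x\xi/2}=\E e^{\langle g,\xi\rangle}\le\E e^{\norm g^2/2}=\det(\mathrm{Id}-\theta NM_x)^{-1/2}\le(1-\theta)^{-N/2}.
\]
The choice $\theta=t/(1+t)$ bounds the upper tail by $e^{-\varphi(t)N}$.

For the lower tail, choose $\tau>0$ such that $|\E e^{iy\xi_1}|\le e^{-(1-\eps)y^2/2}$ for $|y|\le\tau$. Each $g_j$ has variance $\theta/s$. So for any fixed $\theta>0$,
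\begin{align*}
\E e^{-\theta N\xi^\top M_x\xi/2}=\E e^{i\langle g,\xi\rangle}
&\le\E e^{-(1-\eps)\norm g^2/2}+\PP(\|g\|_\infty>\tau)\\
&\le(1+(1-\eps)\theta)^{-N/2}+2ne^{-\tau^2s/(2\theta)}.
\end{align*}
The last term is negligible because $s\gg N\gg\log n$. Take $\theta=t/(1-t)$ and let $\eps\to0$. The resulting exponent is $\varphi(-t)\ge\varphi(t)$, which proves \eqref{eq:one}.

\emph{Step 3: the full matrix and all vectors.} By Lemma \ref{le:net}, there is a subset of $\Sigma_s$ of cardinality $e^{o(N)}$ that contains, for each $x\in\Sigma_s$, some $x'$ with $\|\hat x-\hat x'\|_\infty\le\eps\sqrt s$. The matrices $E_x=M_x-M_{x'}$ have trace $0$. Comparing eigenvalues in the Fourier basis gives
\[
\|E_x\|\le\frac{2\eps}N,\qquad \norm{E_x\xi}^2\le\frac{2\eps}N\,\xi^\top(M_x+M_{x'})\xi\le\frac{4\eps}N(1+\bar\delta_s).
\]
Also $\E\sup_x|\xi^\top E_x\xi|\le2\E\bar\delta_s\to0$. By Lemma \ref{le:quad}, this supremum exceeds $\eta$ with probability at most $8e^{-c\eta^2N/\eps}$. Apply \eqref{eq:one} on the net with $t=\delta-2\eta$, and use \eqref{eq:W} and \eqref{eq:equiv}. Letting $\eps\to0$ and then $\eta\to0$ gives $I\ge(\varphi(\delta)-o(1))N$.

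\emph{Step 4: the case $s\mid n$.} Let $x$ be the normalized indicator of the subgroup of order $s$. Then $\xi^\top M_x\xi=\frac1N\sum_{i=1}^N\zeta_i^2$, where the $\zeta_i$ are the sums of $\xi/\sqrt s$ over the cosets. They are independent and converge in law to a standard Gaussian. As in Step 2, $\E e^{\theta\zeta_i^2/2}\le(1-\theta)^{-1/2}$ for every $\theta\in(0,1)$.

Fix $t>\delta$, put $\theta=t/(1+t)$, and let $Q$ have density proportional to $\exp(\theta\sum_i\zeta_i^2/2)$. By uniform integrability, $\E_Q\zeta_i^2\to1+t$, the moments $\E_Q\zeta_i^4$ are bounded, and $\mathrm{KL}(Q\|\PP)\sim\varphi(t)N$. Chebyshev's inequality and \eqref{eq:KL} give
\[
\PP\big(\bar\delta_s>(\delta+t)/2\big)\ge\exp\big(-(\varphi(t)+o(1))N\big).
\]
By \eqref{eq:W} and \eqref{eq:equiv}, $I\le(\varphi(t)+o(1))N$. Let $t\to\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:multi}]
Both lower bounds on $I$ are in Proposition \ref{pr:both}. For the upper bound, fix $a\in(0,b)$ and $\delta'>\delta$, and let $q=\lceil\delta'm/(a^2s)\rceil$. The event $\mathcal E$ that exactly $q$ samples equal $0$ has probability
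\[
\binom mqn^{-q}\Big(1-\frac1n\Big)^{m-q}\ge\frac12\Big(\frac m{qn}\Big)^q=\exp\big(-(1+o(1))q\log N\big).
\]
Given $\mathcal E$, the other $m-q\sim m$ samples are independent uniform samples conditioned to avoid $0$. That condition has probability tending to $1$. Hence \eqref{eq:typ} applies to them: with conditional probability $1-o(1)$, they contribute at least $1-o(1)$ to $\norm{\Phi_\xi x}^2$ for every $x\in\Sigma_s$.

Since $s\ll n$, with probability $1-o(1)$ there is also a set $S$ of $s$ indices $j$ with $\xi_{-j}\ge a$. For $x=\one_S/\sqrt s$ we have $(x*\xi)(0)\ge a\sqrt s$, and so
\[
\norm{\Phi_\xi x}^2\ge1-o(1)+\frac{qa^2s}m>1+\delta .
\]
Thus $I\le(1+o(1))q\log N$. Let $a\to b$ and $\delta'\to\delta$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ada} R. Adamczak, A note on the Hanson--Wright inequality for random vectors with dependencies, \emph{Electron. Commun. Probab.} 20 (2015).
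\bibitem{BDMS} A. S. Bandeira, E. Dobriban, D. G. Mixon and W. F. Sawin, Certifying the restricted isometry property is hard, \emph{IEEE Trans. Inform. Theory} 59 (2013).
\bibitem{BBLM} S. Boucheron, O. Bousquet, G. Lugosi and P. Massart, Moment inequalities for functions of independent random variables, \emph{Ann. Probab.} 33 (2005).
\bibitem{Bou} O. Bousquet, A Bennett concentration inequality and its application to suprema of empirical processes, \emph{C. R. Math. Acad. Sci. Paris} 334 (2002).
\bibitem{BIK} W. Burstein, A. Iosevich and B. Krause, Fourier ratio and restricted isometry via entropic descent, arXiv:2609.22568.
\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.
\bibitem{GN} D. Gross and V. Nesme, Note on sampling without replacing from a finite collection of matrices, arXiv:1001.2738.
\bibitem{HMS} M. Harel, F. Mousset and W. Samotij, Upper tails via high moments and entropic stability, \emph{Duke Math. J.} 171 (2022).
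\bibitem{HR} I. Haviv and O. Regev, The restricted isometry property of subsampled Fourier matrices, in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2169, Springer, 2017.
\bibitem{Hoe} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} 58 (1963).
\bibitem{HPX} M. Huang, Y. Pang and Z. Xu, Improved bounds for the RIP of subsampled circulant matrices, arXiv:1808.07333.
\bibitem{KMR} F. Krahmer, S. Mendelson and H. Rauhut, Suprema of chaos processes and the restricted isometry property, \emph{Comm. Pure Appl. Math.} 67 (2014).
\bibitem{Led} M. Ledoux, \emph{The Concentration of Measure Phenomenon}, Amer. Math. Soc., 2001.
\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.
\bibitem{MRW} S. Mendelson, H. Rauhut and R. Ward, Improved bounds for sparse recovery from subsampled random convolutions, \emph{Ann. Appl. Probab.} 28 (2018).
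\bibitem{RRT} H. Rauhut, J. Romberg and J. A. Tropp, Restricted isometries for partial random circulant matrices, \emph{Appl. Comput. Harmon. Anal.} 32 (2012).
\bibitem{Rom} J. Romberg, Compressive sensing by random convolution, \emph{SIAM J. Imaging Sci.} 2 (2009).
\bibitem{RV} M. Rudelson and R. Vershynin, On sparse reconstruction from Fourier and Gaussian measurements, \emph{Comm. Pure Appl. Math.} 61 (2008).
\bibitem{Tal} M. Talagrand, New concentration inequalities in product spaces, \emph{Invent. Math.} 126 (1996).
\bibitem{TBK} I. Tolstikhin, G. Blanchard and M. Kloft, Localized complexities for transductive learning, \emph{Proc. COLT}, 2014; arXiv:1411.7200.
\bibitem{War} L. Warnke, Upper tails for arithmetic progressions in random subsets, \emph{Israel J. Math.} 221 (2017).
\end{thebibliography}
\end{document}
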